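\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[Wasserstein rates from negative Sobolev norms]{Negative Sobolev norms determine the $W_p$ rate of empirical measures in $\R^d$, $1<p<\infty$, up to an iterated logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
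Let $1<p<\infty$, let $\mu$ be a probability measure on $\R^d$ with finite $p$-th moment, and let $\cW_N=(\E W_p^p(\mu_N,\mu))^{1/p}$, where $\mu_N$ is the empirical measure of $N$ i.i.d.\ samples. One can bound $\cW_N$ by regularizing $\mu_N$ and estimating it in a weighted $W^{-1,p}$ norm. Optimizing the regularization and the weight gives a deterministic bound $R_N$. We prove a converse for every such $\mu$. Up to constants depending on $d$ and $p$, the quantity $\sqrt N\,\cW_N$ lies between $\sqrt M R_M$ and $\sqrt N R_N$, where $M=N/(\log^*N)^{1/(p-1)}$ and $\log^*$ is the iterated logarithm. Thus $\cW_N$ and $R_N$ have the same order whenever either has order $N^{-1/2}(\log N)^\beta$ with $\beta\ge0$. In general $R_N$ exceeds $\cW_N$ by a factor of at most $C(\log^*N)^{1/(2p)}$, which is optimal when $d\ge3$.
\end{abstract}
\maketitle

\section{Introduction.}

\subsection{Main Results}
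Fix $p\in(1,\infty)$ and put $q=p/(p-1)$. Throughout, $\mu$ is a probability measure on $\R^d$ with finite $p$-th moment, and $X_1,X_2,\dots$ are independent with law $\mu$. Write
\[
\mu_N=\frac1N\sum_{i=1}^N\delta_{X_i},\qquad \cW_N=\bigl(\E W_p^p(\mu_N,\mu)\bigr)^{1/p},
\]
where $W_p$ is the Wasserstein distance. Our goal is to find the size of $\cW_N$ with no further assumption on $\mu$.

The answer involves weighted negative Sobolev norms. For a probability measure $\rho$, let $\|\sigma\|_{W^{-1,p}(\rho)}$ be the infimum of $\|v\|_{L^p(\rho)}$ over vector fields with $-\dv(v\rho)=\sigma$. A \emph{regularization} is a Markov kernel $K=(K_z)_{z\in\R^d}$ on $\R^d$. It sends $\mu$ to $\mu K=\int K_z\,\mu(dz)$. Define
\begin{align*}
|K|&=\Bigl(\iint|y-z|^p\,K_z(dy)\,\mu(dz)\Bigr)^{1/p},\\
[K]_\rho&=\inf_v\Bigl\|\Bigl(\int|v_z|^2\,\mu(dz)\Bigr)^{1/2}\Bigr\|_{L^p(\rho)}.
\end{align*}
The infimum is over Borel families of vector fields with $-\dv(v_z\rho)=K_z-\mu K$ for $\mu$-a.e.\ $z$. When $p=2$ one has the exact identities
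\[
[K]_\rho^2=\int\|K_z-\mu K\|^2_{W^{-1,2}(\rho)}\,\mu(dz)=N\,\E\|\mu_NK-\mu K\|^2_{W^{-1,2}(\rho)}.
\]
For real $N>0$ set
\begin{equation}\label{e:R}
R_N=\inf_{K,\rho}\Bigl\{|K|+W_p(\mu,\rho)+\frac{[K]_\rho}{\sqrt N}\Bigr\}.
\end{equation}
This quantity is deterministic, and $\sqrt NR_N$ is nondecreasing in $N$.

Let $\log^*x$ be the least $k\ge1$ such that applying $\log_2$ to $x$ a total of $k$ times gives at most $1$. For example, $\log^*N\le5$ for $N\le2^{65536}$.

\begin{theorem}\label{t:main}
Let $1<p<\infty$ and $N_*=N/(\log^*N)^{1/(p-1)}$. There are $c,C>0$, depending only on $d$ and $p$, such that for every probability measure $\mu$ on $\R^d$ with finite $p$-th moment and every $N\in\mathbb N$,
\begin{equation}\label{e:shift}
c\sqrt{N_*}\,R_{N_*}\le\sqrt N\,\cW_N\le C\sqrt N\,R_N
\end{equation}
and
\begin{equation}\label{e:noshift}
R_N\le C(\log^*N)^{1/(2p)}\,\cW_N.
\end{equation}
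\end{theorem}

In \eqref{e:shift} the iterated logarithm affects only the sample size. It therefore disappears for rates close to $N^{-1/2}$, where the logarithmic corrections of planar matching problems arise.

\begin{corollary}\label{c:exact}
Let $\gamma\colon[1,\infty)\to(0,\infty)$ be nondecreasing, with $\gamma(N\log^*N)=O(\gamma(N))$. Under the assumptions of Theorem~\ref{t:main}, as $N\to\infty$,
\[
\cW_N\asymp\frac{\gamma(N)}{\sqrt N}\qquad\text{if and only if}\qquad R_N\asymp\frac{\gamma(N)}{\sqrt N}.
\]
The same equivalence holds for the upper bounds alone, and for the lower bounds alone.
\end{corollary}

Here $\asymp$ means that the ratio is bounded above and below by positive constants. The corollary applies to $\gamma(N)=(\log eN)^\beta$ for every $\beta\ge0$. For general measures the iterated logarithm is necessary.

\begin{theorem}\label{t:sharp}
Let $d\ge3$ and $1<p<\infty$. There is $c=c(d,p)>0$ with the following property. For every sufficiently large $N$ there is a finitely supported $\mu$ on $\R^d$, depending on $N$, such that
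\[
R_M^p\ge c\Bigl(\frac{N\log^*N}{M}\Bigr)^{1/2}\cW_N^p>0\qquad\text{for all }M\in[\sqrt N,N].
\]
Thus the factor in \eqref{e:noshift} is optimal, and $N_*$ in \eqref{e:shift} cannot be replaced by a sequence of larger order.
\end{theorem}

For $p\le2$, a larger power of $\log^*N$ removes all dependence on the dimension.

\begin{theorem}\label{t:dimfree}
Let $1<p\le2$. There are $c,C>0$, depending only on $p$, such that for all $d$ and $N$, and all $\mu$ with finite $p$-th moment,
\[
\frac{cR_N}{\sqrt{\log^*N}}\le\cW_N\le CR_N.
\]
\end{theorem}

We do not know whether the power of $\log^*N$ in Theorem~\ref{t:dimfree} is optimal.

\subsection{Motivation and literature review}
Our starting point is the paper of Iyer and Venkatraman \cite{IV}. They study empirical measures of arbitrary laws, and their Gaussian regularizations, in unweighted negative Sobolev spaces. Their bounds consist of a regularization error plus $N^{-1/2}$ times a norm of the kernel, and in the Hilbert case they compute the second moment exactly. They contrast this with the Wasserstein distance, where they note that the sharp rate for general distributions is unknown. Formula \eqref{e:R} has the same shape as their bounds. Theorem~\ref{t:main} shows that, once the kernel and the weight are adapted to $\mu$, such a formula also gives the Wasserstein rate, to the precision stated there.

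General upper bounds on $\cW_N$ usually come from multiscale partitions \cite{DSS,BLG,FG}. Weed and Bach \cite{WB} give upper and lower bounds in terms of two dimensions of $\mu$. These identify the polynomial exponent when the dimensions agree, but do not identify logarithmic factors. On the line, Bobkov and Ledoux \cite{BL} characterize the measures with $\cW_N=O(N^{-1/2})$.

Logarithmic factors have been found for particular classes of measures. Ajtai, Koml\'os and Tusn\'ady \cite{AKT} obtained the order $\sqrt{\log N/N}$ on the square. Caracciolo, Lucibello, Parisi and Sicuro \cite{CLPS} proposed to linearize the transport problem, replacing $W_2$ by an $H^{-1}$ norm. Ambrosio, Stra and Trevisan \cite{AST} justified this on surfaces, after regularizing with the heat kernel. Ledoux \cite{Le} used the method to bound the planar Gaussian case, and Talagrand \cite{Ta} proved the matching lower bound. Recently Armegioiu, Goldman, Grotto and Trevisan \cite{AGGT} found the limiting constant on the two-dimensional torus for every finite $p$.

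The inequality $\cW_N\le CR_N$ is essentially this known method (see also \cite{Pe}). Our contribution is the converse, together with its optimality. The lower bounds just cited use the specific structure of the measure. We know of no published converse for arbitrary measures when $d\ge2$.

The proof borrows several ideas. We perturb a map in directions normal to its image, as Nash did \cite{Na}, and we reflect it on regions bounded by level sets, as in cluster swapping \cite{Sh}. To find normal directions we bound the rank of the energy matrix of a harmonic map. This step is inspired by Kleiner's argument \cite{Kl} and by Hino's bound on martingale dimension \cite{Hi} (see \cite{CM} for recent work). Lemma~\ref{l:families} is in the spirit of higher order Cheeger inequalities \cite{LOT}. The example in Section~\ref{s:sharp} uses recursive edge replacement, as in the construction of diamond graphs.

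\subsection*{Plan of this paper}
Section~\ref{s:main} states the upper and lower bounds, along with the theorem on random test functions behind the lower bound. These three results are proved in Sections~\ref{s:upper}, \ref{s:lower} and \ref{s:test}. Section~\ref{s:sharp} proves Theorem~\ref{t:sharp}. The appendix contains a matrix computation.

\section{Main results and proofs.}\label{s:main}
Unless stated otherwise, $c$ and $C$ depend only on $d$ and $p$. For a matrix, $|\cdot|$ is the Hilbert--Schmidt norm, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_{S_1}$ is the sum of the singular values.

\begin{proposition}\label{p:upper}
We have $\cW_N\le CR_N$. If $p\le2$, then $C$ does not depend on $d$.
\end{proposition}

\begin{theorem}\label{t:lower}
For $N\in\mathbb N$ and real $M\in[1,N]$,
\begin{equation}\label{e:lower}
R_M^p\le C\Bigl(\Bigl(\frac NM\Bigr)^{p/2}+\Bigl(\frac{N\log^*N}{M}\Bigr)^{1/2}\Bigr)\cW_N^p.
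\end{equation}
Also $R_N\le C_p\sqrt{\log^*N}\,\cW_N$, where $C_p$ depends only on $p$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{t:main} and \ref{t:dimfree}, and of Corollary~\ref{c:exact}]
Theorem~\ref{t:dimfree} is contained in the two statements above. Taking $M=N$ in \eqref{e:lower} gives \eqref{e:noshift}. If $\log^*N\le C(N/M)^{p-1}$, then \eqref{e:lower} gives
\begin{equation}\label{e:MN}
\sqrt MR_M\le C\sqrt N\,\cW_N.
\end{equation}
The choice $M=\max(N_*,1)$, monotonicity of $\sqrt MR_M$, and Proposition~\ref{p:upper} give \eqref{e:shift}.

For the corollary let $k=\lceil1/(p-1)\rceil$. Given a large $M$, take $N=\lceil M(\log^*M)^k\rceil$. Given a large $N$, take $M=N/(\log^*N)^k$. In either case \eqref{e:MN} holds, and iterating the hypothesis on $\gamma$ gives $\gamma(N)=O(\gamma(M))$. Together with Proposition~\ref{p:upper}, this proves the equivalences.
\end{proof}

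By duality, a large value of $R_M$ is witnessed by a deterministic vector-valued function. A lower bound on $\cW_N$ requires a scalar function that depends on the sample. The next theorem converts the first into the second. Let $\e_1,\dots,\e_n$ be independent uniform signs, and let $\bar\e$ be their average. For a random variable $Y$ put
\[
\|Y\|_\star=\max\Bigl\{\frac{\|Y\|_{L^\infty}}{\sqrt{\log^*n}},\ \sup_{t\ge1}\frac{\|Y\|_{L^t}}{\sqrt t}\Bigr\}.
\]

\begin{theorem}\label{t:test}
Let $z_1,\dots,z_{n'}$ be points of a Euclidean space, with $n'\ge n$. Let $\bar z$ be the average of the first $n$ points, and let $Z$ be the matrix with rows $z_1-\bar z,\dots,z_n-\bar z$. There are real functions $f_1,\dots,f_{n'}$ of $\e$ such that
\[
\|f_i-f_j\|_\star\le|z_i-z_j|\ \text{ for all }i,j,\qquad \E\sum_{i=1}^n(\e_i-\bar\e)f_i\ge c\|Z\|_{S_1}.
\]
The constant $c$ is absolute.
\end{theorem}

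Both parts of $\|\cdot\|_\star$ are needed. The $L^\infty$ bound controls long edges of an optimal matching. The subgaussian bound controls short edges without any loss, and this is why \eqref{e:shift} holds with constant factors.

We close this section with two tools. The first is the Whitney decomposition associated with a $1$-Lipschitz function $s\colon\R^d\to[0,\infty)$. The maximal dyadic cubes $Q$ with $8\diam Q\le s_Q:=\inf_Qs$ partition $\{s>0\}$. They satisfy $\diam Q\ge s_Q/18$, and $\frac34s_Q\le s\le\frac54s_Q$ on $2Q$. Hence at most $C$ of the cubes $2Q$ meet any ball $B(x,s(x)/2)$. Fix smooth functions with $\one_Q\le\psi_Q\le\one_{2Q}$ and $|\nabla\psi_Q|\le C/s_Q$, and put $\phi_Q=\psi_Q/\sum_{Q'}\psi_{Q'}$. Note that a $C^1$ function with $|\nabla F|\le Cs^{p-1}$ satisfies
\begin{equation}\label{e:increment}
|F(x)-F(y)|\le C|x-y|\bigl(|x-y|^{p-1}+s(x)^{p-1}\bigr).
\end{equation}
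The second tool bounds $R_M$ from below.

\begin{lemma}\label{l:dual}
Let $s\ge0$ be $1$-Lipschitz, and let $F\in C^1(\R^d;\R^k)$ satisfy $|\nabla F|\le s^{p-1}$. Suppose $H\colon\R^d\to\R^k$ satisfies $|H|\le1$, $\int H\,d\mu=0$ and $\int H\otimes H\,d\mu\le I/M$. Then
\[
\int\ip FH\,d\mu\le CR_M\bigl(R_M+\|s\|_{L^p(\mu)}\bigr)^{p-1}.
\]
\end{lemma}

\begin{proof}
Take $K,\rho,v$ for which the terms in \eqref{e:R} are finite, and write $KF(z)=\int F\,dK_z$. By \eqref{e:increment},
\[
\int\ip{F-KF}{H}\,d\mu\le C|K|\bigl(|K|+\|s\|_{L^p(\mu)}\bigr)^{p-1}.
\]
The field $v^a=\int H_a(z)v_z\,\mu(dz)$ satisfies $-\dv(v^a\rho)=\int H_a(z)K_z\,\mu(dz)$. Since $v^a\in L^p(\rho)$ and all the measures have finite $p$-th moments, a cutoff argument lets us test this equation with $F_a$. Bessel's inequality gives $\sum_a|v^a|^2\le M^{-1}\int|v_z|^2\,d\mu$. Optimizing over $v$,
\[
\int\ip{KF}H\,d\mu\le M^{-1/2}[K]_\rho\,\|s\|_{L^p(\rho)}^{p-1}.
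\]
Finally, $\|s\|_{L^p(\rho)}\le\|s\|_{L^p(\mu)}+W_p(\mu,\rho)$.
\end{proof}

\section{The upper bound (Proposition \ref{p:upper}).}\label{s:upper}
We first show that probability measures with finite $p$-th moments satisfy
\begin{equation}\label{e:BB}
W_p(\alpha,\beta)\le C_p\bigl(\|\alpha-\beta\|_{W^{-1,p}(\rho)}+W_p(\beta,\rho)\bigr).
\end{equation}
Suppose $-\dv(v\rho)=\alpha-\beta$. The curve $\frac12(\rho+t\alpha+(1-t)\beta)$ dominates $\rho/2$ and solves the continuity equation with flux $v\rho/2$. By the Benamou--Brenier bound \cite[Theorem 8.3.1]{AGS}, the distance between its endpoints is at most the time integral of the $L^p$ norm of its velocity. This is at most $\|v\|_{L^p(\rho)}$. Convexity of $W_p^p$ gives
\[
W_p\bigl(\alpha,\tfrac{\alpha+\rho}2\bigr)\le2^{-1/p}\bigl(W_p(\alpha,\beta)+W_p(\beta,\rho)\bigr),\qquad W_p\bigl(\beta,\tfrac{\beta+\rho}2\bigr)\le W_p(\beta,\rho).
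\]
The triangle inequality now gives \eqref{e:BB}, after absorbing $2^{-1/p}W_p(\alpha,\beta)$.

Take $K,\rho,v$ as in \eqref{e:R}, and put $\sigma^2=\int|v_z|^2\,\mu(dz)$. Subtracting the mean, we may assume $\int v_z\,\mu(dz)=0$. Both $\E W_p^p(\mu_N,\mu_NK)$ and $W_p^p(\mu,\mu K)$ are at most $|K|^p$. Applying \eqref{e:BB} to $\mu_NK$ and $\mu K$ yields
\begin{equation}\label{e:up}
\cW_N\le C_p\Bigl(|K|+W_p(\mu,\rho)+\Bigl(\int\E\Bigl|\frac1N\sum_{i=1}^Nv_{X_i}\Bigr|^pd\rho\Bigr)^{1/p}\Bigr).
\end{equation}
For $p\le2$, Jensen's inequality bounds the last term by $N^{-1/2}\|\sigma\|_{L^p(\rho)}$, which finishes this case.

For $p>2$ we regularize once more. Let $s(x)$ be the least radius of a closed ball about $x$ with mass at least $1/(2N)$. This function is $1$-Lipschitz, and its Whitney cubes satisfy $\mu(2Q)<1/(2N)$. Apply Lemma~\ref{l:dual} with $M=N$ to
\[
F=c\,(s_Q^p\psi_Q)_Q,\qquad H=\tfrac12(\one_Q-\mu(Q))_Q,
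\]
where $Q$ runs over a finite set of cubes. Since $\int\psi_Q(\one_Q-\mu(Q))\,d\mu\ge\mu(Q)/2$, exhausting the cubes gives
$\|s\|_{L^p(\mu)}^p\le CR_N(R_N+\|s\|_{L^p(\mu)})^{p-1}$. Hence $\|s\|_{L^p(\mu)}\le CR_N$.

Fix $\eta>0$ and choose centers $y_1,y_2,\dots$ successively. Call $x$ available if $|x-y_j|>2\max(s(x),s(y_j))$ for every center chosen so far. The next center is an available point where $s$ is within $\eta$ of its infimum over available points. The closed ball of radius $s(y_j)$ about $y_j$ lies in the open Voronoi cell of $y_j$. So the process stops, and every cell has mass at least $1/(2N)$. Each $x$ is within $2s(x)+2\eta$ of the center that first made it unavailable.

Replace $K_z$ and $v_z$ by their $\mu$-averages over the cell of $z$. This preserves $\mu K$, and it increases $|K|$ by at most $C(R_N+\eta)$. The new fields satisfy $|v_z|^2\le2N\sigma^2$ and $\int|v_z|^2\,d\mu\le\sigma^2$. Rosenthal's inequality then bounds the last term of \eqref{e:up} by $CN^{-1/2}\|\sigma\|_{L^p(\rho)}$. Letting $\eta\to0$ completes the proof. \qed

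\section{The lower bound (Theorem \ref{t:lower}).}\label{s:lower}
Put $n=2N$ and $L=\sqrt{\log^*n}$. For points $x_1,\dots,x_n$ write $\ell_{ij}=|x_i-x_j|$ and $\nu=\frac1n\sum\delta_{x_i}$. Let $\xi$ be uniform among sign vectors with sum zero. Match the points with $\xi_i=1$ to those with $\xi_i=-1$, optimally for the cost $\ell_{ij}^p$. Let $i^\xi$ be the partner of $i$, and put $\mathsf W^p=\E_\xi\sum_i\ell_{ii^\xi}^p$.

For i.i.d.\ points with law $\mu$, the triangle inequality gives $\E\mathsf W^p\le2^pn\cW_N^p$, and convexity gives $\E W_p^p(\nu,\mu)\le\cW_N^p$. We may therefore fix points with
\begin{equation}\label{e:points}
W_p^p(\nu,\mu)+\mathsf W^p/n\le(1+2^p)\cW_N^p.
\end{equation}

\begin{lemma}\label{l:match}
Let $f\in\R^n$ and $G\in[0,\infty)^n$ be random vectors on the same probability space as $\e$. Suppose $|f_i-f_j|\le b\,\ell_{ij}^p+\ell_{ij}G_i$ for all $i,j$, where $b\ge0$ is constant. Then
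\[
\E\sum_i(\e_i-\bar\e)f_i\le b\,\mathsf W^p+\mathsf W\Bigl(\sum_i\E G_i^q\Bigr)^{1/q}.
\]
\end{lemma}

\begin{proof}
Obtain $\xi$ from $\e$ by reversing a uniformly chosen subset, of the required size, of the $k\ge n/2$ majority signs. Then $\xi$ has the law described above, and $\E[\xi\mid\e,f]=\frac n{2k}(\e-\bar\e)$. So the left side is at most $2\E|\sum\xi_if_i|\le\E\sum_i|f_i-f_{i^\xi}|$. H\"older's inequality finishes the proof.
\end{proof}

For $F=(F_1,\dots,F_n)$ with $F_i\in\R^n$ and average $\bar F$, put $\tau(F)=\sum_i\ip{F_i-\bar F}{e_i}$. This is at most the $S_1$ norm of the matrix with rows $F_i-\bar F$. For a stochastic matrix $P$ write $(PF)_i=\sum_jP_{ij}F_j$. We also write $\|r\|^p=\sum r_i^p$.

\begin{lemma}\label{l:whitney}
Suppose $r_i\ge0$ and $|F_i-F_j|\le\ell_{ij}^p+\ell_{ij}r_i^{p-1}$ for all $i,j$. Then
\begin{equation}\label{e:free}
\tau(F)\le C_{\rm abs}\,L\bigl(\mathsf W^p+\mathsf W\|r\|^{p-1}\bigr)
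\end{equation}
with an absolute constant. Moreover, there is a stochastic matrix $P$ with
\begin{equation}\label{e:smoothed}
\sum_{i,j}P_{ij}\ell_{ij}^p\le C\|r\|^p,\qquad
\tau(PF)\le C\bigl(L\mathsf W^p+\mathsf W\|r\|^{p-1}+n^{-1/2}\|r\|^p\bigr).
\end{equation}
\end{lemma}

We deduce the theorem before proving this lemma.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $\lambda=\sqrt{n/M}\le\sqrt n$. Consider stochastic matrices $P$, and vectors $J_{ij}\in\R^n$ indexed by ordered pairs, such that
\begin{equation}\label{e:route}
\sum_{i,j}\ip{J_{ij}}{F_j-F_i}=\lambda\,\tau(PF)\qquad\text{for all }F.
\end{equation}
Put $A_i=\sum_j\ell_{ij}|J_{ij}|$. For a small constant $\beta>0$, let $\Phi$ be the infimum of
\[
\sum_{i,j}P_{ij}\ell_{ij}^p+\sum_{i,j}|J_{ij}|\ell_{ij}^p+\beta\sum_iA_i^p
\]
subject to \eqref{e:route}. This is a feasible finite-dimensional convex program with affine constraints, so it has no duality gap.

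Fix a multiplier $F$ for \eqref{e:route}. If $F_i\ne F_j$ for a pair with $\ell_{ij}=0$, the dual function equals $-\infty$. Otherwise let $r_i\ge0$ be the least numbers satisfying the hypothesis of Lemma~\ref{l:whitney}. Minimizing the Lagrangian over $J$ gives $\sum_i\min_{A\ge0}(\beta A^p-Ar_i^{p-1})$. So the dual function equals
\[
\min_P\Bigl\{\sum P_{ij}\ell_{ij}^p+\lambda\tau(PF)\Bigr\}-c_p\,\beta^{-1/(p-1)}\|r\|^p.
\]
For small $\beta=\beta(d,p)$, the bounds \eqref{e:smoothed} and Young's inequality give $\Phi\le C(\lambda L+\lambda^p)\mathsf W^p$. For $\beta=1$, the choice $P=I$ and \eqref{e:free} give $\Phi\le C_p(\lambda L)^p\mathsf W^p$. By \eqref{e:points}, both assertions will follow from
\begin{equation}\label{e:RPhi}
R_M\le2W_p(\mu,\nu)+C_{p,\beta}(\Phi/n)^{1/p}.
\end{equation}

To prove \eqref{e:RPhi}, take $(P,J)$ satisfying \eqref{e:route}. An optimal coupling of $\mu$ and $\nu$ gives functions $\theta_i\ge0$ with $\sum\theta_i=1$, $\int\theta_i\,d\mu=1/n$ and $\sum\int\theta_i(z)|z-x_i|^p\,d\mu=W_p^p(\mu,\nu)$. Set
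\[
K_z=\sum_{i,j}\theta_i(z)P_{ij}\delta_{x_j},\qquad\text{so that}\qquad|K|\le W_p(\mu,\nu)+\Bigl(\frac1n\sum P_{ij}\ell_{ij}^p\Bigr)^{1/p}.
\]
In what follows we omit pairs with $\ell_{ij}|J_{ij}|=0$. Let $\pi_{ij}$ be the uniform probability measure on the segment $[x_i,x_j]$. Put $m_{ij}=\ell_{ij}|J_{ij}|/(\ell_{ij}+A_i)$, so that $\sum_jm_{ij}\le1$, and define
\[
\rho=\frac1n\sum_i\Bigl(\Bigl(1-\sum_jm_{ij}\Bigr)\delta_{x_i}+\sum_jm_{ij}\pi_{ij}\Bigr).
\]
Then $W_p^p(\nu,\rho)\le\frac1n\sum|J_{ij}|\ell_{ij}^p$.

Write $\sum J_{ij}\otimes(x_j-x_i)\,\pi_{ij}=V\rho$, where the matrix field $V$ has rows $V^1,\dots,V^n$. Subadditivity of $(a,b)\mapsto|a|^p/b^{p-1}$ gives
\[
\int|V|^p\,d\rho\le n^{p-1}\sum_{i,j}\ell_{ij}|J_{ij}|(\ell_{ij}+A_i)^{p-1}\le C_pn^{p-1}\Bigl(\sum|J_{ij}|\ell_{ij}^p+\sum A_i^p\Bigr).
\]
Apply \eqref{e:route} to $F_i=f(x_i)e_k$ with $f$ smooth. It shows that $v_z=\lambda^{-1}\sum_k\theta_k(z)V^k$ satisfies $-\dv(v_z\rho)=K_z-\mu K$. Moreover $\int|v_z|^2\,d\mu\le|V|^2/(\lambda^2n)$. Hence $M^{-1/2}[K]_\rho\le\|V\|_{L^p(\rho)}/n$, and \eqref{e:RPhi} follows.
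\end{proof}

\subsection{Long and short edges (Lemma \ref{l:whitney})}
For \eqref{e:free}, apply Theorem~\ref{t:test} to $z_i=F_i$, and then Lemma~\ref{l:match} with $b=L$ and $G_i=Lr_i^{p-1}$.

For \eqref{e:smoothed} we may assume all $r_i>0$, by compactness of the set of stochastic matrices. Take the Whitney decomposition for $s(x)=\min_i(r_i+|x-x_i|)$, and note that $s(x_i)\le r_i$. Let $\mathcal Q$ be the finite set of cubes whose doubles contain some $x_i$.

For $Q\in\mathcal Q$ choose an index $i_Q$ attaining this minimum at some point of $Q$, and write $F_Q=F_{i_Q}$. Then $r_{i_Q}\le2s_Q$, and $|x-x_{i_Q}|\le2s_Q$ on $2Q$. Consequently
\begin{equation}\label{e:FQ}
|F_Q-F_{Q'}|\le C(|x-y|+s(x))^p\qquad\text{for }x\in2Q,\ y\in2Q'.
\end{equation}
Let $Q_1,\dots,Q_n$ be independent random cubes, independent of $\e$, with $Q_i=Q$ having probability $\phi_Q(x_i)$. Let the $i$-th row of $P$ be the law of $i_{Q_i}$. The first bound in \eqref{e:smoothed} follows from $|x_i-x_{i_{Q_i}}|\le Cr_i$.

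Conditionally on these cubes, apply Theorem~\ref{t:test} to the points $F_{Q_1},\dots,F_{Q_n}$, followed by all $F_Q$ with $Q\in\mathcal Q$. Equal points receive equal values. We obtain random variables $f_Q$ with $\|f_Q-f_{Q'}\|_\star\le|F_Q-F_{Q'}|$ and
\[
c\,\tau(PF)\le\E\sum_i(\e_i-\bar\e)f_{Q_i}.
\]
Put $\tilde f_i=\sum_Q\phi_Q(x_i)f_Q$. We treat $\tilde f_i$ and $f_{Q_i}-\tilde f_i$ separately.

If $\ell_{ij}\ge s(x_i)/2$, then \eqref{e:FQ} and the $L^\infty$ bound give $|\tilde f_i-\tilde f_j|\le CL\ell_{ij}^p$. Otherwise
\[
|\tilde f_i-\tilde f_j|\le\ell_{ij}G_i,\qquad G_i=\frac C{s(x_i)}\sum_{Q,Q'}|f_Q-f_{Q'}|.
\]
Here the sum is over the boundedly many cubes of $\mathcal Q$ whose doubles meet $B(x_i,s(x_i)/2)$. The subgaussian bound gives $\|G_i\|_{L^q}\le Cr_i^{p-1}$. By Lemma~\ref{l:match},
\[
\E\sum_i(\e_i-\bar\e)\tilde f_i\le C\bigl(L\mathsf W^p+\mathsf W\|r\|^{p-1}\bigr).
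\]

Let $m_Q$ be the number of indices with $x_i\in Q$. The remaining term is
\[
\sum_{2Q\cap2Q'\ne\emptyset}\E\Bigl[(f_{Q'}-f_Q)\sum_{x_i\in Q}(\e_i-\bar\e)\bigl(\one_{Q_i=Q'}-\phi_{Q'}(x_i)\bigr)\Bigr].
\]
The inner sum has second moment at most $m_Q$. By Cauchy--Schwarz and \eqref{e:FQ}, the whole term is at most $C\sum_Qs_Q^p\sqrt{m_Q}$.

Cubes whose doubles contain more than $n/2$ of the points contribute at most $Cn^{-1/2}\|r\|^p$ to this sum. For any other cube, the vector $(\psi_Q(x_i))_i$ has at least $m_Q$ ones and at least $m_Q$ zeros. Khintchine's inequality shows that $Y_Q=\sum_i(\e_i-\bar\e)\psi_Q(x_i)$ satisfies $\E|Y_Q|\ge c\sqrt{m_Q}$. The function $\sum_Q\operatorname{sign}(Y_Q)s_Q^p\psi_Q$, summed over these cubes, satisfies \eqref{e:increment}. Lemma~\ref{l:match} therefore bounds their contribution by $C(\mathsf W^p+\mathsf W\|r\|^{p-1})$. This proves \eqref{e:smoothed}. \qed

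\section{Random test functions (Theorem \ref{t:test}).}\label{s:test}
In this section and in the appendix, all constants are absolute.

Give the edges of the complete graph on $\{0,1,\dots,n'\}$ conductances $\gamma_{ij}>0$. Replace each edge by an interval of length $1/\gamma_{ij}$, and call the resulting space $\Gamma$. Let $\cH$ be the space of continuous functions on $\Gamma$ that are $H^1$ on each edge and vanish at the vertex $0$. Write $\cE(f,g)=\int_\Gamma f'g'$ and $\cE(f)=\cE(f,f)$. For open $A$, let $\cH(A)$ consist of the functions in $\cH$ that vanish off $A$. A function is \emph{harmonic} in $A$ if it is $\cE$-orthogonal to $\cH(A)$.

The vertices $1,\dots,n$ are \emph{marked}. We write $\#A$ for the number of marked vertices in $A$, and sums over points run over marked vertices. Define $g_x\in\cH$ by $\cE(g_x,\eta)=\eta(x)$ for $\eta\in\cH$. Put $G=(g_x(y))_{1\le x,y\le n}$ and $T=\tr G$.

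\begin{proposition}\label{p:network}
There are functions $f_0=0,f_1,\dots,f_{n'}$ of $\e$ with
\[
\E\sum_{i=1}^n\e_if_i\ge c\Bigl(T\sum_{i<j}\gamma_{ij}\|f_i-f_j\|_\star^2\Bigr)^{1/2}>0.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:test}]
Translate so that $\bar z=0$, and put $z_0=0$. We first find $f$ with $f_0=0$, with the required bounds on increments, and with $\E\sum_{i\le n}\e_if_i\ge c\|(z_i)_{i\le n}\|_{S_1}$. This step does not use $\bar z=0$, so by compactness we may assume that $z_0,\dots,z_{n'}$ are distinct.

Let $B>0$ be the maximum of $\E\sum_{i\le n}\e_if_i$ under these constraints. Lagrange duality gives $w_{ij}\ge0$ with $\sum w_{ij}|z_i-z_j|=B$ and
\[
\E\sum_{i\le n}\e_if_i\le\sum_{i<j}w_{ij}\|f_i-f_j\|_\star\qquad\text{whenever }f_0=0.
\]
Increase the $w_{ij}$ slightly, so that they are positive and $\sum w_{ij}|z_i-z_j|\le2B$. Take $\gamma_{ij}=w_{ij}/|z_i-z_j|$. Proposition~\ref{p:network} and Cauchy--Schwarz give $T\le CB$. The quadratic form of $G^{-1}$ is the least energy of an extension from the marked vertices. Hence
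\[
\|(z_i)_{i\le n}\|_{S_1}\le|G^{1/2}|\,|G^{-1/2}(z_i)_{i\le n}|\le\Bigl(T\sum\gamma_{ij}|z_i-z_j|^2\Bigr)^{1/2}\le CB.
\]

It remains to subtract $\bar\e$. We have $|\E\,\bar\e\sum_{i\le n} f_i|\le n^{-1/2}\sum_{i\le n}\|f_i\|_{L^2}\le\sqrt2|Z|$. This finishes the proof unless $|Z|\ge c\|Z\|_{S_1}$. In that case take instead $f_i=\ip{z_i}{Y}/|Y|$, where $Y=\sum_{i\le n}\e_iz_i$, with $f=0$ if $Y=0$. The Khintchine--Kahane inequality gives $\E\sum(\e_i-\bar\e)f_i=\E|Y|\ge c|Z|$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:network}}
We build a map $U\colon\Gamma\to\R^D$, with $D$ of order $\log^*n$, by adding bumps of decreasing height. Before adding a bump we flatten $U$ into a hyperplane there. The bump can then be reflected across the hyperplane without changing $|U'|$, so its sign can be chosen to follow $\e$. Flattening is affordable if the local energy matrix of $U$ has small eigenvalues. If it does not, we cut $\Gamma$ so as to lower a concave function of the energy matrices. This limits how much is lost in such steps.

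We first state the four lemmas that we need. Put $h_j=2^{-j}$.

\begin{lemma}\label{l:families}
For each $j\in\Z$ there is a finite family $\mathcal B_j\subset\cH$ of functions $0\le\phi\le1$ with disjoint sets $\{\phi>0\}$, such that
\[
0<h_j\cE(\phi)\le C_0\sqrt{\#\{\phi=1\}}\qquad(\phi\in\mathcal B_j).
\]
The numbers $t_j=h_j\sum_{\phi\in\mathcal B_j}\sqrt{\#\{\phi=1\}}$ satisfy $\sum_jt_j\ge cT$.
\end{lemma}

Put $C_1=4(C_0+1)$. A \emph{bump of height $h$ and value $v$} is a function $\varphi\in\cH$ with the following properties. First, $0\le\varphi\le C$, the set $\{\varphi>0\}$ is connected, and $\varphi$ is harmonic in $\{0<\varphi<1\}$. Second,
\[
h\le v\le h\sqrt{\#\{\varphi>1\}},\qquad h^2\cE(\varphi)\le Cv.
\]
Third, there is a weighted average $f\mapsto\bar f$ over marked vertices such that
\begin{equation}\label{e:poincare}
\cE\bigl(\chi(f-\bar f)\bigr)\le2\int\chi^2f'^2\qquad\text{for }f\in\cH,\ \chi=(\varphi-a)_+,\ 0<a<1.
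\end{equation}
The constants in this definition are those provided by the next lemma.

\begin{lemma}\label{l:bumps}
Let $\phi\in\cH$ satisfy $0\le\phi\le1$, $m=\#\{\phi=1\}\ge1$ and $h\cE(\phi)\le C_1\sqrt m$. There is a finite sequence of bumps $\varphi_k\in\cH(\{\phi>0\})$ of height $h$ whose total value lies between $ch\sqrt m$ and $Ch\sqrt m$, and such that $\varphi_l=0$ on $\{\varphi_k\ge\frac12\}$ for $l>k$.
\end{lemma}

For a positive semidefinite $D\times D$ matrix $E$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$, define
\[
\Psi(E)=\sum_{t\in\{1,2,4,\dots\}}\frac1{\log^2(et)}\sum_{k,r=1}^D\frac{\lambda_k\lambda_r}{\lambda_k+t\lambda_r},
\]
with $0/0=0$. Fix $k_0=3200$.

\begin{lemma}\label{l:Psi}
The function $\Psi$ is continuous, homogeneous of degree one and superadditive. It satisfies $\Psi(E+E')\le\Psi(E)+CD\tr E'$.

Suppose further that $E=\operatorname{diag}(\lambda_k)$ is a countable sum of positive semidefinite matrices $E_P$, and that $\lambda_{D-1}>0$. Let $\Lambda$ and $B_P$ be the blocks of $E$ and $E_P$ with indices $i,\dots,i+k_0-1$, where $i+k_0<D$. Put $G_P=\Lambda^{-1/2}B_P\Lambda^{-1/2}$. If $\sum_P\|G_P\|\ge2$, then
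\begin{equation}\label{e:drop}
\Psi(E)-\sum_P\Psi(E_P)\ge c\sum_{r=i+k_0}^{D-1}\frac{\lambda_r}{\log^2(e\lambda_i/\lambda_r)}.
\end{equation}
\end{lemma}

A \emph{state} $(\Sigma,U)$ consists of a closed null set $\Sigma\subset\Gamma$ containing $0$, and a map $U\in\cH^D$ that is harmonic off $\Sigma$. Its \emph{potential} is $\sum_A\Psi(\int_AU'\otimes U')$, summed over the components of $\Gamma\setminus\Sigma$.

\begin{lemma}\label{l:step}
For each $C_2$ there is $C_3$ such that the following holds for even $D\ge C_3\log^*n$, with constants $c,C$ independent of $C_2$. Let $(\Sigma,U)$ be a state. Let $\varphi$ be a bump of height $h$ and value $v$ that vanishes on $\Sigma$, and suppose $\cE(U)\le C_2nv$. Let $\varpi$ be a finitely supported measure on $\Gamma\times(0,1]$.

There are $a\in[0.6,0.7]$ and a state $(\Sigma\cup\Sigma',\tilde U)$ such that, with $\chi=(\varphi-a)_+$,
\[
\{\varphi-a\in\{0,\tfrac18,\tfrac14\}\}\subset\Sigma'\subset\{\varphi\ge a\}.
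\]
There is also $\zeta\in1+\cH$ with values in $[0,1]$, vanishing on $\Sigma'$, such that
\begin{equation}\label{e:zeta}
h^2\cE(\zeta)\le Cv,\qquad\varpi\{(x,\delta):\zeta(x)<\delta\}\le C\int_{\{\varphi(x)>1/2\}}\sqrt\delta\,d\varpi.
\end{equation}
Finally, one of the following alternatives holds.

\textup{(Cut)} $\tilde U=U$, and the potential decreases by at least $cDv$.

\textup{(Fold)} $\tilde U=U+(h\omega-\Delta)\mathbf e$, where $\mathbf e$ is a unit vector and $\omega=\min(1,(8\chi-1)_+)$. The function $\Delta\in\cH(\{\chi>0\})$ satisfies $\sum_x\Delta(x)=0$ and equals $\ip{\mathbf e}{U-\bar U}$ on $\{\chi\ge\frac18\}$. The energy increases by at most $Cv$, and the potential by at most $CDv$.
\end{lemma}

Assuming these lemmas for now, we prove the proposition in four steps.

\smallskip\noindent\emph{Step 1: Choice of levels.}
The families $\mathcal B_j$ are empty for large $h_j$, since a function equal to $1$ at a marked vertex $x$ has energy at least $1/g_x(x)$. Also $t_j\le nh_j$. So $\Theta=\sum t_j$ is finite, and the levels with $h_j\ge\Theta/(4n)$ carry at least half of it.

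Among these levels keep those with $t_j>0$ at which $2^{j/2}t_j$ is at least all its earlier values. A discarded level $j$ has $t_j\le2^{-(j-i)/2}t_i$, where $i$ is the last level kept before it. Thus at least a quarter of the sum remains. Now keep the best residue class modulo a large constant $g$. We obtain a finite set $\mathcal J$, with gaps at least $g$, such that
\begin{equation}\label{e:levels}
\sum_{j\in\mathcal J}t_j\ge\frac\Theta{8g},\qquad t_i\le2^{(j-i)/2}t_j\quad\text{for }i<j\text{ in }\mathcal J.
\end{equation}
Let $\nu_j$ be the measure giving mass $h_j/\sqrt{\#\{\phi=1\}}$ to each marked vertex of $\{\phi=1\}$, for each $\phi\in\mathcal B_j$. Its total mass is $t_j$.

\smallskip\noindent\emph{Step 2: Construction of $U$.}
Start from the state $(\{0\},0)$ and treat the levels $j\in\mathcal J$ in increasing order. Let $\theta_j$ be the minimum of $1$ and of the functions $2^{(j-i)/2}\zeta$, over all applications of Lemma~\ref{l:step} at levels $i<j$. For $\phi\in\mathcal B_j$, the function $\hat\phi=\min(\phi,\theta_j)$ vanishes on the current $\Sigma$.

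Apply Lemma~\ref{l:bumps}, with $h=h_j$, to each $\hat\phi$ that satisfies its hypotheses. Then apply Lemma~\ref{l:step} to the resulting bumps in order, with
\[
\varpi=\sum_{j'\in\mathcal J,\ j'>j}\nu_{j'}\otimes\delta_{2^{-(j'-j)/2}}.
\]
Each bump vanishes on all earlier cuts, and the sets $\{\varphi>\frac12\}$ within one level are disjoint. The values at level $j$ sum to at most $Ct_j$. So at every step $\cE(U)\le C\Theta\le C_2nv$, because $v\ge h_j\ge\Theta/(4n)$. This fixes $C_2$, and we take $D$ to be the least even integer that is at least $C_3\log^*n$.

We claim that the total value of all bumps is at least $c\Theta$. For large $g$, the bounds \eqref{e:zeta} and \eqref{e:levels} give
\begin{gather*}
h_j^2\cE(\theta_j)\le C\sum_{i\in\mathcal J,\,i<j}2^{-(j-i)}t_i\le t_j,\\
\sum_{j\in\mathcal J}\nu_j\{\theta_j<1\}\le C\sum_{i,j\in\mathcal J,\,i<j}2^{-(j-i)/4}t_j\le\frac14\sum_{j\in\mathcal J}t_j.
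\end{gather*}
By the second line, the numbers $h_j\sqrt{\#\{\hat\phi=1\}}$ sum to at least $\frac34\sum_{\mathcal J}t_j$. By the first line and disjointness, $h_j^2\sum_{\phi}\cE(\hat\phi)\le(C_0+1)t_j$. So the functions failing the hypotheses of Lemma~\ref{l:bumps} account for at most $\frac14\sum_{\mathcal J}t_j$. This proves the claim.

The potential starts at zero and is never negative. Hence the total value of the cuts is at most $C$ times that of the folds. Number the folds $k=1,2,\dots$, and from now on write $h_k,\chi_k,\omega_k,\Delta_k,\mathbf e_k$ for the data of fold $k$. Their total value $V$ and the final map $U$ satisfy
\begin{equation}\label{e:V}
V\ge cT,\qquad\cE(U)\le CV.
\end{equation}

\smallskip\noindent\emph{Step 3: Reflections.}
Given signs $\sigma_k$, we build a map $U^\sigma$ alongside $U$. On each component $A$ of $\Gamma\setminus\Sigma$ it will equal $\iota_A\circ U$, for an isometry $\iota_A$ of $\R^D$. Initially $U^\sigma=0$ and $\iota_A$ is the identity.

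At fold $k$, let $O_k$ be the linear part of the isometry on the component containing the bump. Add $(\sigma_kh_k\omega_k-\Delta_k)O_k\mathbf e_k$ to $U^\sigma$. The two maps $U+(\pm h_k\omega_k-\Delta_k)\mathbf e_k$ agree on $\{\chi_k\le\frac18\}$. On $\{\chi_k\ge\frac18\}$ they are mirror images in the hyperplane through $\bar U$ normal to $\mathbf e_k$. So the stated property persists. At the end,
\[
U^\sigma=\sum_k(\sigma_kh_k\omega_k-\Delta_k)O_k\mathbf e_k,\qquad|(U^\sigma)'|=|U'|\quad\text{a.e.},
\]
and $O_k$ depends only on $\sigma_1,\dots,\sigma_{k-1}$. Let $\beta_{ij}$ be the integral of $|U'|$ over the edge $ij$. Then $|U^\sigma(i)-U^\sigma(j)|\le\beta_{ij}$ and $\sum\gamma_{ij}\beta_{ij}^2\le\cE(U)$.

\smallskip\noindent\emph{Step 4: Choice of signs.}
Let $B_k\subset S_k$ be the sets of marked vertices in $\{\chi_k>\frac14\}$ and in $\{\chi_k>0\}$. Put $b_k=|B_k|\ge1$, so that $\sum h_k\sqrt{b_k}\ge V$. For $l<k$, the set $S_k$ is either contained in $B_l$ or disjoint from it. This is because the $k$-th bump has a connected positivity set that avoids $\{\chi_l=\frac14\}$.

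Call the last $l<k$ with $S_k\subset B_l$, if there is one, the \emph{parent} of $k$. Let $A_k\supset S_k$ be the atom of the partition of $\{1,\dots,n\}$ generated by $B_1,\dots,B_{k-1}$. Put $Y_k=\sum_{x\in B_k}\e_x$.

Let $u$ be uniform on the unit sphere of $\R^D$ and independent of $\e$. We define the signs recursively, writing $\mathcal F_k$ for the $\sigma$-algebra generated by $u$ and $(Y_l,\sigma_l)_{l\le k}$. Let $y_k$ be a conditional median of $Y_k$ given $\mathcal F_{k-1}$. Let $\delta_k$ be the sign of $Y_k-y_k$, with ties broken by independent randomness so that $\delta_k$ is conditionally uniform. With $\operatorname{sign}(0)=1$, put
\[
a_k=\sqrt D\,\ip u{O_k\mathbf e_k},\qquad\sigma_k=\delta_k\operatorname{sign}(a_k),\qquad f=\sqrt D\,\ip u{U^\sigma}.
\]
Each $\sigma_k$ is uniform given $\mathcal F_{k-1}$, so $\sigma$ is independent of $u$. The variable $\sqrt D\,u_1$ is bounded by $\sqrt D$ and has subgaussian norm at most $C$. Therefore
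\begin{equation}\label{e:fenergy}
\sum_{i<j}\gamma_{ij}\|f(i)-f(j)\|_\star^2\le C\sum_{i<j}\gamma_{ij}\beta_{ij}^2\le CV.
\end{equation}
The same independence shows that $|a_k|\ge c$ with probability at least $\frac34$.

Given $\mathcal F_{k-1}$, the signs $\e_x$ on $A_k$ are exchangeable. Since $\sum_x\Delta_k(x)=0$, the terms $\Delta_k$ contribute nothing to $\E\sum\e_xf(x)$. If $k$ has no parent, the signs on $A_k$ are conditionally independent and uniform. If it has a parent, their sum is $\mathcal F_{k-1}$-measurable. In both cases
\[
\E\Bigl[\sum_x\e_x\omega_k(x)\Bigm|\mathcal F_k\Bigr]-\alpha_kY_k\quad\text{is $\mathcal F_{k-1}$-measurable}
\]
for a constant $\alpha_k\in[0,1]$. Without a parent, $\alpha_k=1$. With a parent, $\alpha_k$ is the average of $1-\omega_k$ over $A_k\setminus B_k$, or $0$ if that set is empty. It follows that
\begin{equation}\label{e:gain}
\E\sum_x\e_xf(x)=\sum_kh_k\alpha_k\,\E\bigl[|a_k|\,|Y_k-y_k|\bigr].
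\end{equation}

Call $k$ \emph{good} if it has no parent or if $|S_k|\le|A_k|/2$. Then $\alpha_k\ge\frac12$, and we claim that the expectation in \eqref{e:gain} is at least $c\sqrt{b_k}$. Without a parent this follows from Khintchine's inequality.

With a parent, pair the points of $B_k$ with distinct points of $A_k\setminus B_k$. Let $m$ be the number of pairs carrying opposite signs. Given $\mathcal F_{k-1}$ and the sum on each pair, $Y_k$ is a constant plus $m$ independent signs. So $|Y_k-y_k|$ has conditional mean at least $c\sqrt m$. The event $m\ge b_k/2$ has probability at least $\frac12$, so it occurs together with $|a_k|\ge c$ with probability at least $\frac14$. This proves the claim.

Now consider the folds that are not good and have a given parent $l$ and a given level. Their sets $S_k$ are disjoint, and $A_k$ contains all the later ones. Hence the tail sums of the numbers $|S_k|$ at least halve at each step, and $\sum\sqrt{b_k}\le4\sqrt{b_l}$. Their level exceeds that of $l$ by at least $g$. Summing over levels and parents, the folds that are not good contribute at most $8\cdot2^{-g}\sum_lh_l\sqrt{b_l}$ to $\sum_kh_k\sqrt{b_k}$.

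For $g\ge4$, the right side of \eqref{e:gain} is therefore at least $cV$. Replace $f$ by $\E[f\mid\e]$, which preserves this bound and \eqref{e:fenergy}. The proposition now follows from \eqref{e:V}. \qed

\subsection{Decomposition of the trace (Lemma \ref{l:families})}
For $\Lambda\in2^\Z$ and marked $y$, define $u_y\in\cH$ by
\[
\cE(u_y,\eta)+\Lambda\sum_xu_y(x)\eta(x)=\Lambda\eta(y)\qquad(\eta\in\cH).
\]
The maximum principle gives $u_y\ge0$ and $\sum_yu_y\le1$. The symmetric matrix $P_\Lambda=(u_y(x))$ equals $\Lambda G(I+\Lambda G)^{-1}$. Summing over $\Lambda$ for each eigenvalue gives
\begin{equation}\label{e:traces}
\sum_\Lambda\Lambda^{-1}\tr P_\Lambda^2\asymp T\asymp\sum_\Lambda\Lambda^{-1}\tr P_\Lambda^3.
\end{equation}

For $m\in\{1,4,16,\dots\}$ put $a_y(m)=\#\{u_y\ge1/m\}/m\le1$. Then $\tr P_\Lambda^2\ge c\sum_{y,m}a_y(m)/m$. Ordering the three factors in each term of $\tr P_\Lambda^3$ gives
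\begin{align*}
\tr P_\Lambda^3&\le6\sum_y\ \sum_{x,z:\ u_y(x)\ge u_y(z)}u_y(x)u_y(z)^2\\
&\le C\sum_y\sum_{m\le m'}\frac{a_y(m)a_y(m')}{m'}\le C\sum_{y,m}\frac{a_y(m)^2}m.
\end{align*}
The last step uses summability of the kernel $\sqrt{m/m'}$. By \eqref{e:traces}, the terms with $a_y(m)<\delta$ can be absorbed if $\delta$ is a small constant. So the sets $Y_{\Lambda,m}=\{y:a_y(m)\ge\delta\}$ satisfy
\begin{equation}\label{e:Y}
T\le C\sum_{\Lambda,m}\frac{|Y_{\Lambda,m}|}{\Lambda m}.
\end{equation}

For $y\in Y_{\Lambda,m}$ let $\phi=\min(1,(2mu_y-1)_+)$. Then
\[
\cE(\phi)=2m\,\cE(u_y,\phi)\le2m\Lambda,\qquad\delta m\le\#\{\phi=1\}\le m,\qquad\#\{\phi>0\}\le2m.
\]
Each marked vertex lies in $\{\phi=1\}$ for at most $m$ choices of $y$.

Fix $h=h_j$ and consider the pairs with $\Lambda\sqrt m=1/h$. Write $Y_m=Y_{\Lambda,m}$ and $s=\sum_m|Y_m|/\sqrt m$. These pairs contribute $hs$ to the sum in \eqref{e:Y}. Select each $(m,y)$ with $y\in Y_m$ independently with probability $\theta/m$, where $\theta=\delta/8$. List the selected functions as $\phi_1,\phi_2,\dots$ in order of increasing $m$, and put
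\[
\tilde\phi_i=\min\Bigl\{(2\phi_i-1)_+,\ \bigl(1-2\max_{k<i}\phi_k\bigr)_+\Bigr\}.
\]
The sets $\{\tilde\phi_i>0\}$ are disjoint, and $|\tilde\phi_i'|\le2\max_k|\phi_k'|$. Hence $h\,\E\sum\cE(\tilde\phi_i)\le8\theta s$.

The expected number of marked vertices at which some selected function with parameter at most $m$ is positive is at most $2\theta\sum_{m'\le m}|Y_{m'}|$. By independence, the functions with parameter $m$ therefore satisfy
\[
\E\sum_i\#\{\tilde\phi_i=1\}\ge\theta\delta|Y_m|-2\theta^2\sum_{m'\le m}|Y_{m'}|.
\]
Each count on the left is at most $m$. Dividing by $\sqrt m$ and summing over $m$ gives $\E\sum_i\sqrt{\#\{\tilde\phi_i=1\}}\ge\theta\delta s/2$. So for some outcome,
\[
\sum_i\Bigl(\sqrt{\#\{\tilde\phi_i=1\}}-\frac{\delta h}{32}\cE(\tilde\phi_i)\Bigr)\ge\frac{\theta\delta s}4.
\]
Let $\mathcal B_j$ consist of the functions giving positive terms. Then $t_j\ge chs$, and \eqref{e:Y} completes the proof. \qed

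\subsection{Existence of bumps (Lemma \ref{l:bumps})}
Let $A$ be open, with $0\notin A$, and let $Y\subset A$ be a nonempty set of marked vertices. Put $\mathsf m(\varphi)=\sum_Y(\varphi-1)_+^3$, and maximize $\mathsf m(\varphi)/\cE(\varphi)^2$ over $\cH(A)$.

The ratio vanishes for small energy and tends to zero for large energy. Weak convergence in $\cH$ implies uniform convergence, so a maximizer exists. Restricting it to the best component of its positivity set does not lower the ratio. So we may assume that $\varphi\ge0$ and that $\{\varphi>0\}$ is connected.

Write $\kappa=\cE(\varphi)$, $\mathsf m=\mathsf m(\varphi)$ and $\lambda=3\kappa/(4\mathsf m)$. For $\eta\in\cH(A)$, the first and second variations give
\begin{gather}
\cE(\varphi,\eta)=\lambda\sum_Y(\varphi-1)_+^2\eta,\label{e:EL}\\
\cE(\eta)\ge2\lambda\sum_Y(\varphi-1)_+\eta^2\qquad\text{if }\cE(\varphi,\eta)=0.\label{e:stable}
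\end{gather}
In particular $\varphi$ is harmonic in $\{0<\varphi<1\}$.

Let $\chi=(\varphi-a)_+$, and let $\bar f$ be the average of $f$ over $Y$ with weights $(\varphi-1)_+^2\chi$. If $\bar f=0$, then \eqref{e:stable} applies to $\eta=\chi f$. Since $(\varphi-1)_+\le\chi$,
\[
\cE(\chi f)-\int\chi^2f'^2=\cE(\varphi,\chi f^2)\le\lambda\sum_Y(\varphi-1)_+(\chi f)^2\le\frac12\cE(\chi f).
\]
This proves \eqref{e:poincare}. The average depends on $a$, and it is only ever used after $a$ has been fixed.

To bound $\varphi$, take $x\in A$ and let $g\ge0$ represent evaluation at $x$ in $\cH(A)$. Then $\cE(\min(g,s))\le s$. Testing maximality with $2\min(g,s)/s$ shows that at most $16\mathsf m/(\kappa s)^2$ points of $Y$ have $g\ge s$. Hence $\sum_Yg^{5/3}\one_{g>1/\kappa}\le C\mathsf m\kappa^{-5/3}$.

Use \eqref{e:EL} with $\eta=g$. The terms with $g\le1/\kappa$ contribute at most $1$, by \eqref{e:EL} with $\eta=\varphi$. H\"older's inequality for the other terms gives
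\[
\varphi(x)\le1+C\lambda\bigl(\mathsf m\kappa^{-5/3}\bigr)^{3/5}\bigl(\mathsf m\|\varphi\|_\infty^2\bigr)^{2/5}\le1+C\|\varphi\|_\infty^{4/5}.
\]
Thus $\varphi\le C$. Let $\hat m$ be the number of points of $Y$ where $\varphi>1$. Testing maximality with $8\varphi$ gives
\begin{equation}\label{e:masses}
c\,\mathsf m\le\hat m\le|Y\cap\{\varphi>\tfrac14\}|\le\mathsf m(8\varphi)\le8^4\mathsf m.
\end{equation}

Now put $\phi_1=\phi$. Given $\phi_k$, let $\varphi_k$ be the maximizer for $A=\{\phi_k>0\}$, with $Y$ the set of marked vertices in $\{\phi_k=1\}$. Put $\phi_{k+1}=\min(\phi_k,(2-4\varphi_k)_+)$. Continue while
\[
\#\{\phi_k=1\}\ge m/2\qquad\text{and}\qquad h\cE(\phi_k)\le2C_1\sqrt m.
\]
Testing with $2\phi_k$ shows that $h\kappa_k\le C\sqrt{\hat m_k}$. So $\varphi_k$ is a bump of height $h$ and value $h\sqrt{\hat m_k}\le h\sqrt m$.

By \eqref{e:masses}, each step removes between $1$ and $C\hat m_k$ marked vertices from $\{\phi_k=1\}$. It adds at most $16\kappa_k$ to the energy. The process therefore stops, and at that time $\sum\sqrt{\hat m_k}\ge c\sqrt m$. Keep the shortest initial part of the sequence for which this inequality holds. \qed

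\subsection{Cutting or folding (Lemma \ref{l:step})}
Let $\kappa=\cE(\varphi)$, and let $A$ be the component of $\Gamma\setminus\Sigma$ containing $\{\varphi>0\}$. Put $S=a+(\{0\}\cup2^\Z)$. For uniform $a\in[0.6,0.7]$, the set $\{\varphi\in S\}$ is almost surely null. For fixed $(x,\delta)$, the event
\begin{equation}\label{e:near}
\dist(\varphi(x),S)<\delta\quad\text{or}\quad|\varphi(x)-a|<\sqrt\delta
\end{equation}
has probability at most $C\sqrt\delta$. Fix $a$ so that $\{\varphi\in S\}$ is null, and so that the pairs satisfying \eqref{e:near} and $\varphi(x)>\frac12$ have $\varpi$-measure at most the bound in \eqref{e:zeta}. Then $\zeta_0=\min(1,10\dist(\varphi,S))$ satisfies \eqref{e:zeta}.

Let $w=4^k$ where $2^{k-1}<\chi\le2^k$, and $w=0$ where $\chi=0$. Then $\chi^2\le w\le4\chi^2\le C$. Choose coordinates in which $E=\int w\,U'\otimes U'$ is diagonal, with entries $\lambda_1\ge\dots\ge\lambda_D$.

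If $\psi$ is harmonic in $A$ and $\xi\in\cH(A)$, then testing with $\xi^2\psi$ gives
\begin{equation}\label{e:cacc}
\int\xi^2|\psi'|^2=-2\int\xi\xi'\ip\psi{\psi'},\qquad\cE(\xi\psi)=\int\xi'^2|\psi|^2.
\end{equation}

\smallskip\noindent\emph{Case I: $\lambda_{D-1}\le v$.}
For a unit vector $\mathbf e$ in the last two coordinates, put $\psi=\ip{\mathbf e}{U-\bar U}$ and $\xi=\min(1,8\chi)$. By \eqref{e:cacc} and \eqref{e:poincare},
\[
\cE(\xi\psi)\le64\,\cE(\chi\psi)\le128v.
\]
Let $\Delta$ be the harmonic replacement of $\xi\psi$ in $\{0<\chi<\frac18\}$, whose energy is no larger. It depends linearly on $\mathbf e$, so we can choose $\mathbf e$ with $\sum_x\Delta(x)=0$.

Take $\Sigma'=\{\varphi\in S\}$ and $\zeta=\zeta_0$. Since $a+\frac14<1$, the function $\omega$ is harmonic off $\Sigma'$. Hence $\tilde U$ is harmonic off $\Sigma\cup\Sigma'$. Since $U$ is harmonic in $A$,
\[
\int_A\tilde U'\otimes\tilde U'=\int_AU'\otimes U'+\cE(h\omega-\Delta)\,\mathbf e\otimes\mathbf e,
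\]
and $\cE(h\omega-\Delta)\le Cv$. Lemma~\ref{l:Psi} now gives the alternative (Fold).

\smallskip\noindent\emph{Case II: $\lambda_{D-1}>v$.}
The numbers $x_r=\lambda_r/v$ with $r<D$ lie in $[1,CC_2n]$. We claim that for some $i$,
\begin{equation}\label{e:window}
\sum_{r=i+k_0}^{D-1}\frac{x_r}{\log^2(ex_i/x_r)}\ge cD.
\end{equation}
Suppose first that $x_{D/2}\ge D^2$. For large $x$, two iterations of $x\mapsto\log^4(ex)$ give less than $\log_2x$. So if $x_{i+k_0}<\log^4(ex_i)$ held for all $i\le D/2-k_0$, we would have $\log^*x_1\ge D/(4k_0)-2$. This is false for large $C_3$. Thus $x_{i+k_0}\ge\log^4(ex_i)$ for some such $i$, and the first term of \eqref{e:window} is at least $\sqrt{x_{i+k_0}}\ge D$.

Otherwise at least $D/2$ of the $x_r$ lie in $[1,D^2)$. Then some interval $[2^s,2^{s+1})$ with $0\le s\le2\log_2D$ contains at least $D/(4(s+1)^2)\ge2k_0$ of them. The first index in that interval satisfies \eqref{e:window}. This proves the claim.

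Define $\psi\colon\Gamma\to\R^{k_0}$ by
\[
\psi_k=\lambda_k^{-1/2}(U_k-\bar U_k)-z_k\qquad(i\le k<i+k_0),
\]
where $|z_k|\le\kappa^{-1/2}$ will be chosen shortly. Then $\int w\,\psi'\otimes\psi'=I$. By \eqref{e:poincare}, $\cE(\chi\psi)\le(\sqrt2+1)^2k_0\le6k_0$. Let $\mathcal N$ be a finite $\frac1{100}$-net of the unit sphere of $\R^{k_0}$, and put
\begin{align*}
\Sigma'&=\{\varphi\in S\}\cup\bigcup_{\theta\in\mathcal N}\{\varphi\ge a,\ \ip\theta\psi=0\},\\
\zeta&=\min\Bigl\{\zeta_0,\ 10(a-\varphi)_++\sqrt\kappa\,\chi\min_{\theta\in\mathcal N}|\ip\theta\psi|\Bigr\}.
\end{align*}
Then $\cE(\zeta)\le C\kappa$. For uniform $z$, the set $\Sigma'$ is almost surely null. If $\zeta(x)<\delta$ and \eqref{e:near} fails, then $\sqrt\kappa|\ip\theta{\psi(x)}|<\sqrt\delta$ for some $\theta\in\mathcal N$. This has probability at most $C\sqrt\delta$. Since $\zeta=1$ on $\{\varphi\le\frac12\}$, we can fix $z$ so that $\Sigma'$ is null and \eqref{e:zeta} holds.

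Let $P$ range over the components of $A\setminus\Sigma'$. On each of them $w$ equals a constant $w_P$. If $w_P>0$, none of the functions $\ip\theta\psi$ vanishes on $P$. Hence $\hat\psi=\psi/|\psi|$ stays within $\frac1{40}$ of a fixed unit vector there.

Put $G_P=w_P\int_P\psi'\otimes\psi'$. By \eqref{e:cacc} and Cauchy--Schwarz,
\[
\frac{k_0}4\le\int\chi^2|\psi'|^2\le2\sqrt{6k_0}\Bigl(\int w\ip{\hat\psi}{\psi'}^2\Bigr)^{1/2}.
\]
Therefore $(\sum_P\|G_P\|)^{1/2}\ge\sqrt{k_0}\,(\frac1{20}-\frac1{40})$, that is, $\sum_P\|G_P\|\ge2$.

Write $M_P=\int_PU'\otimes U'$, so that $E=\sum w_PM_P$. Lemma~\ref{l:Psi} and \eqref{e:window} give $\Psi(E)-\sum w_P\Psi(M_P)\ge cDv$. Let $C'$ be an absolute upper bound for $w$. Superadditivity and homogeneity give
\[
\Psi\Bigl(\sum_PM_P\Bigr)\ge\frac{\Psi(E)}{C'}+\sum_P\Bigl(1-\frac{w_P}{C'}\Bigr)\Psi(M_P)\ge\sum_P\Psi(M_P)+cDv.
\]
This is the alternative (Cut). \qed

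\section{Optimality (Theorem \ref{t:sharp}).}\label{s:sharp}
We first build an example in high dimension, and then realize its distances as gaps between sets in $\R^3$.

A \emph{configuration} consists of distinct nonzero points $y_1,\dots,y_n$ in the unit ball of $\R^n$, weights $a_i>0$, and $\R^n$-valued measures $J_i$ on the unit ball. We require
\[
\int\nabla f\cdot dJ_i=a_i\bigl(f(y_i)-f(0)\bigr)\qquad\text{for smooth }f.
\]
The \emph{cost} is the total variation of the matrix-valued measure $(J_1,\dots,J_n)$, in the Hilbert--Schmidt norm. We require it to be at most $1$. The \emph{value} is $V=\sum a_i\ip{y_i}{e_i}$, and the \emph{size} is $\mathsf s=\max_i(2,n,a_i,1/a_i)$.

\begin{lemma}\label{l:config}
For every $k\ge1$ there is a configuration with $V\ge\sqrt{(k+1)/2}$ and $\log^*\mathsf s\le Ck$. Here $C$ is absolute.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
Take such a configuration, and put $y_0=0$. Define $\alpha_0=\frac12$ and $\alpha_i=a_i^2/(2|a|^2)$ for $i\ge1$. For $0\le i\le n$, let $A_i\subset\R^3\subset\R^d$ be the tree formed by the segments
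\[
\{10i\}\times[0,10n]\times\{0\},\quad[0,10n]\times\{10i\}\times\{10\},\quad\{(10i,10i)\}\times[0,10],
\]
together with $\{(10i,10j)\}\times[0,10-|y_i-y_j|^{1/p}]$ for $j>i$. Then $\dist(A_i,A_j)^p=|y_i-y_j|$.

Choose $S_i\subset A_i$ with at most $Cn/\eta$ points, cutting $A_i$ into segments of length at most $\eta<1$. Include all endpoints, all junctions, and the points realizing the distances above. Let $S=\bigcup S_i$, and let $\mu$ spread mass $\alpha_i$ uniformly on $S_i$.

\emph{Lower bound on $R_M$.} Put $F=y_i$ on $S_i$, so that $|F(x)-F(x')|\le|x-x'|^p$ on $S$. Take the Whitney decomposition for $s=\dist(\cdot,S)$. Extend $F$ as $\sum\phi_QF(x_Q)$, where $x_Q\in S$ is nearest to $Q$. The extension is constant near each point of $S$, and satisfies $|\nabla F|\le Cs^{p-1}$.

The functions $O_i=(\one_{S_i}-2\alpha_i\one_{S_0})/\sqrt{2\alpha_i}$, for $1\le i\le n$, have mean zero. Their Gram matrix is $\frac12I+(\sqrt{\alpha_i\alpha_j})\le I$. Lemma~\ref{l:dual} with $H=O/\sqrt M$ gives
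\begin{equation}\label{e:Rlow}
R_M^p\ge\frac c{\sqrt M}\int\ip FO\,d\mu=\frac{cV}{2|a|\sqrt M}\qquad\text{for }M\ge\mathsf s^C.
\end{equation}

\emph{Upper bound on $\cW_N$.} Let $d_*(x,x')$ be the least value of $\sum|z_{l+1}-z_l|^p$ over chains in $S$ from $x$ to $x'$. Let $\mu_{\min}$ be the smallest atom of $\mu$. Suppose $\sum_x|\mu_N-\mu|(x)\le\mu_{\min}/2$. Then at each point the common mass of $\mu_N$ and $\mu$ is at least the total mass that has to move. Shifting mass along shortest chains shows that $W_p^p(\mu_N,\mu)$ is at most the transport cost for the metric $d_*$. By Chebyshev's inequality, our assumption fails with probability at most $4|S|/(N\mu_{\min}^2)$.

Each tree has $d_*$-length at most $Cn\eta^{p-1}$. Move its discrepancy along the tree to one base point. Each edge carries a flux with mean absolute value at most $N^{-1/2}$. The $d_*$-distance between base points $i$ and $j$ is at most $|y_i-y_j|+Cn\eta^{p-1}$.

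The remaining discrepancies $\xi_i=(\mu_N-\mu)(S_i)$ are transported among the points $y_i$ by the flow $\sum_{i\ge1}\xi_iJ_i/a_i$. The vector $(\xi_i/a_i)_{i\ge1}$ has covariance at most $I/(2N|a|^2)$. So this flow has expected total variation at most $1/(|a|\sqrt N)$. Altogether,
\[
\cW_N^p\le\frac1{\sqrt N}\Bigl(\frac1{|a|}+Cn^2\eta^{p-1}\Bigr)+\frac{Cn^p|S|}{N\mu_{\min}^2}.
\]
Take $\eta=\mathsf s^{-C}$. Then $\cW_N^p\le3/(|a|\sqrt N)$ for $N\ge\mathsf s^{C'}$, where $C'=C'(d,p)$.

For large $N$, Lemma~\ref{l:config} provides a configuration with $\mathsf s\le\log N$ and $V\ge c\sqrt{\log^*N}$. Comparing the last bound with \eqref{e:Rlow} proves the theorem.
\end{proof}

\subsection{Overlapping flows (Lemma \ref{l:config})}
For $k=1$ take one point, with $y_1=e_1$ and $a_1=1$. Given a configuration with value $V\ge1$ and size $\mathsf s$, we construct one with squared value at least $V^2+\frac12$ and size at most $\exp\exp(\mathsf s^C)$. The lemma follows by induction.

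We pass one new flow through many small copies of the old configuration. Values add, while the costs of overlapping flows add in squares.

\emph{Parameters.} Let $c_0$ be a small absolute constant, and put
\[
\epsilon=c_0/V^2,\qquad\ell=\epsilon/\mathsf s^2,\qquad L=1/(\epsilon\ell),\qquad G=\lceil6L/(\epsilon\ell)\rceil.
\]
Since $V\le\sum a_i\le\mathsf s^2$, we have $\ell\sum a_i\le\epsilon$ and $G\le\mathsf s^C$.

Replace the configuration by $r$ copies in orthogonal coordinate subspaces, dividing weights and flows by $r$. This preserves $V$, the sum $\sum a_i$ and the bound on the cost, while dividing $|a|$ by $\sqrt r$. With $r\le\exp(\mathsf s^C)$ we can arrange $|a|\le\epsilon3^{-G}/(9L)$. Let $n$ now denote the number of points after this replacement.

Write $J_i=A_i\nu$, where $\nu$ is a probability measure on the unit ball and $\sum|A_i|^2\le1$. Choose $b_1,\dots,b_m$ in the unit ball with $W_1(\nu,\frac1m\sum\delta_{b_l})\le\epsilon\ell$. Using a net and rounding the weights, we can take $m\le(C/\epsilon\ell)^{n+1}\le\exp\exp(\mathsf s^C)$.

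\emph{One operation.} A \emph{string} is an oriented segment carrying a constant flux. Its \emph{mass} is its flux times its length. Start with a point $e_0$ of weight $1$, whose flow is the string from $0$ to $e_0$ with flux $1$.

Consider a string of this flow, with length $s(2L+\ell)$, midpoint $o$, direction $u$ and flux $\Phi$. Put $\mathsf m=\Phi s\ell$. Adjoin $n$ new coordinates and place the old configuration in them. Let $Y$ have law $\nu$, and let $t$ be independent and uniform on $[-\ell/2,\ell/2]$. Write $\hat Y=o+s(Y+tu)$.

Add the points $o+sy_i$ with weights $V\Phi\ell a_i$. This adds $V^2\mathsf m$ to the value. The main part of the flow of the $i$-th new point is $V\mathsf m\,\E[A_i(Y)\delta_{\hat Y}]$. It carries the required flux from the law of $o+stu$ to the law of $o+s(y_i+tu)$.

Complete these flows by segments parallel to $u$, which cost at most $V\mathsf m\ell\sum a_i\le\epsilon V\mathsf m$, and by the common segment from $0$ to $o$. The latter costs $V\mathsf m|a||o|/s$. This is at most $\epsilon V\mathsf m$ provided $|o|\le3$ and $s\ge3^{-G}/(3L)$, which we check below.

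Replace the string itself by three parts.
\begin{itemize}
\item The measure $\mathsf m\,u\,\E\delta_{\hat Y}$. It carries flux $\Phi$ from the law of $o+s(Y-\ell u/2)$ to the law of $o+s(Y+\ell u/2)$.
\item A total of $2m$ new strings, each with flux $\Phi/m$. They join the start of the old string to the points $o+s(b_l-\ell u/2)$, and the points $o+s(b_l+\ell u/2)$ to its end.
\item Two transports connecting the first two parts. They cost at most $2\Phi s\epsilon\ell=2\epsilon\mathsf m$.
\end{itemize}
The first part and the main parts of the new flows together cost at most $\mathsf m\sqrt{1+V^2}$.

Since $b_l\perp u$, each new string has length between $sL$ and $s(L+\frac1{2L})$. This is between a third and a half of the old length. The total mass of the strings decreases by an amount between $(1-\epsilon)\mathsf m$ and $\mathsf m$.

\emph{Iteration.} Apply the operation to every string, for $G$ generations. The bounds on the lengths show that everything stays in the ball of radius $3$, and that $s\ge3^{-G}/(3L)$ throughout. The strings left at the end have total mass at most $(1-\ell/(6L))^G\le\epsilon$. So the sum $\mathsf M$ of all the numbers $\mathsf m$ lies between $1-\epsilon$ and $1/(1-\epsilon)$.

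The final value is $1+V^2\mathsf M\ge(1-\epsilon)(1+V^2)$. The final cost is at most
\[
\mathsf M\bigl(\sqrt{1+V^2}+4\epsilon V\bigr)+\epsilon\le(1+C\epsilon)\sqrt{1+V^2}.
\]
Shrink space by a factor of $3$, which divides both value and cost by $3$. Then rescale the weights so that this bound on the cost becomes $1$. The squared value is now at least $(1-C\epsilon)(1+V^2)\ge V^2+\frac12$, if $c_0$ is small.

Points added in different operations are distinguished by their new coordinates, and there are at most $1+n(2m)^G$ points. The weights and their reciprocals are at most $\mathsf s^Crm^G$. So the new size is at most $\exp\exp(\mathsf s^C)$, as required. \qed

\appendix
\section{The potential \texorpdfstring{$\Psi$}{Psi} (Lemma \ref{l:Psi}).}
For $t\ge1$, the function $ab/(a+tb)$ on $[0,\infty)^2$ is concave and homogeneous. It is also nondecreasing and $1$-Lipschitz in each variable. Adding $E'$ raises every eigenvalue, by $\tr E'$ in total. This gives continuity, homogeneity and the bound on $\Psi(E+E')$.

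As a function of the eigenvalues, $\Psi$ is symmetric and concave. The eigenvalues of a symmetric matrix majorize its diagonal, so deleting the off-diagonal entries does not decrease $\Psi$. Applying this in an eigenbasis of the sum proves superadditivity. In particular $\Psi$ is concave on matrices.

To prove \eqref{e:drop}, delete the off-diagonal entries of each $E_P$ outside the block $B_P$. This operation is an average of conjugations by diagonal sign matrices. So it does not decrease $\Psi(E_P)$, and it preserves the sum $E$. For $y\ge0$ put
\[
\Phi(B,y)=\tr\bigl[yB(B+y)^{-1}\bigr]=\min_S\bigl\{\tr(S^TBS)+y|I-S|^2\bigr\}.
\]
This function is superadditive, being a minimum of linear functions.

For matrices of the present block form, $\Psi$ is a sum of superadditive terms. One term involves only the block, and others involve two diagonal entries outside it. The rest are positive multiples of $\Phi(B,tx)$ and $\Phi(tB,x)$, where $x$ is a diagonal entry outside the block. The coefficient of $\Phi(B,tx)$ is $1/(t\log^2(et))$. For each $r$ we estimate the gap in one such term.

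Fix $r$ with $i+k_0\le r<D$, and put $y_P=(E_P)_{rr}/\lambda_r$. Since $\sum y_P=1$, we have $\sum_P\|G_P-y_PI\|\ge1$. So there are indices $l\le k$ in the block with
\[
\sum_P|(G_P-y_PI)_{lk}|\ge k_0^{-2}.
\]
Choose $t\in\{1,2,4,\dots\}$ such that $Y=t\lambda_r$ lies in $(\lambda_k/2,\lambda_k]$. The minimizer for $\Phi(\Lambda,Y)$ is $S_*=Y(\Lambda+Y)^{-1}$.

For $\Phi(B_P,Yy_P)$, use the competitor $S_*+\tau e_le_k^T$. Its objective exceeds that of $S_*$ by
\[
2\tau\sqrt{\lambda_k\lambda_l}\,\frac Y{\lambda_k+Y}\,(G_P-y_PI)_{lk}+\tau^2\bigl(\lambda_l(G_P)_{ll}+Yy_P\bigr).
\]
The objectives at $S_*$ sum to $\Phi(\Lambda,Y)$. Optimize $\tau$ for each $P$, using $Y\le\lambda_l$ and $Y/(\lambda_k+Y)\ge\frac13$. Cauchy--Schwarz then gives
\[
\Phi(\Lambda,Y)-\sum_P\Phi(B_P,Yy_P)\ge\frac{\lambda_k}9\sum_P\frac{(G_P-y_PI)_{lk}^2}{(G_P)_{ll}+y_P}\ge\frac{\lambda_k}{18k_0^4}.
\]
Terms with zero denominator also have zero numerator, and are omitted. Since $\lambda_k/t\ge\lambda_r$ and $t\le\lambda_i/\lambda_r$, this contributes at least $c\lambda_r/\log^2(e\lambda_i/\lambda_r)$ to the left side of \eqref{e:drop}. Summing over $r$ completes the proof. \qed

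\end{document}
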